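# Optimal Predictors for Error-based Knockoffs Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based knockoffs inference scores a feature by how often the absolute error of one predictor grows when that feature is replaced by its knockoff. Its power guarantee assumes that the error grows more often than it shrinks, for all informative features at once. We ask whether such a predictor exists, and how large a margin it can secure. A deterministic one need not exist, even with two binary features. A randomized one always does, provided the knockoffs perturb the informative features. If replacing a feature moves the conditional law of the response by $\kappa$ in mean Kolmogorov distance, the conditional quantile at a uniformly random level has margin at least $\kappa^2/4$, in any dimension. A Ramsey argument shows that no predictor can guarantee more than order $\kappa^2$, even if it knows the model. The worst-case holdout size is therefore of order $\kappa^{-4}\log p$. We also show that sharing one predictor among $p$ features can reduce the margin by a factor of order $p/\log p$.

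## Introduction

Model-X inference tests the relevance of features without modelling the response (Candès et al. 2018). A convenient way to use it is to train one predictor, perturb one feature at a time, and compare held-out errors (Watson and Wright 2021; Tansey et al. 2022; Zhao et al. 2022). The tests are valid for every predictor, but their power depends on which predictor is used.

Katsevich and Ramdas (2022) show that likelihood statistics are optimal against a point alternative. Shaer and Romano (2022) train predictors to increase power. Gerber, Han and Polyanskiy (2023) show that tests based on a binary classifier are nearly minimax in several nonparametric problems. These optimality results allow an unrestricted statistic for each hypothesis. They do not cover one real-valued prediction that must serve all features through a fixed loss.

### Error-based Knockoff Filter

Zhao et al. (2022) record only whether the absolute error increases. Their power theorem rests on their Condition 3, which says that an increase is more likely than a decrease for every informative feature. They regard this as mild, since replacing a feature removes information. Three questions remain.

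- *Existence.* Can the condition always be met, including by features that affect only the spread or the tails of the response?
- *Margin.* How large can the difference between the two probabilities be made?
- *Sharing.* What is lost by using one predictor for all features?

### Main Contributions

- *Existence.* A deterministic predictor satisfying the condition exists for atomless designs, but may fail to exist for discrete ones (Theorem 1).
- *A universal predictor.* A random conditional quantile has margin at least $\kappa^2/4$ for all features simultaneously. It can be estimated, which gives power guarantees without assuming the condition (Theorems 2 and 3).
- *Matching impossibility results.* The worst-case margin is optimal within a factor of four, over all predictors (Theorem 4). Sharing can cost a factor of order $p/\log p$ (Theorem 5).

| Predictor | Margin never negative | Positive whenever $\kappa>0$ | Worst-case margin |
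|---|---|---|---|
| Conditional mean | no | no | negative |
| Fixed conditional quantile | yes | no | $0$ |
| Random conditional quantile | yes | yes | at least $\kappa^2/4$ |
| Best randomized predictor for the model | yes | yes | at most $\kappa^2$, for integer $1/\kappa$ |

Comparing predictions by the probability of a smaller error is Pitman's (1937) closeness criterion, for which the role of the median is classical. Integrated squared differences of conditional distribution functions, used in Theorem 1, underlie the coefficient of Azadkia and Chatterjee (2021). The combinatorial tools are credited where they are used.

## Preliminaries

### Problem Statement

Let $X\in\mathbb R^p$ and $Y\in\mathbb R$, and let $F_x$ be the distribution function of $Y$ given $X=x$. Feature $j$ is *irrelevant* if $Y\perp X_j\mid X_{-j}$, and *informative* otherwise.

A knockoff $\tilde X$ satisfies $\tilde X\perp Y\mid X$, and the law of $(X,\tilde X)$ is unchanged by swapping any set of coordinates between the two vectors. Let $X^j$ be $X$ with $X_j$ replaced by $\tilde X_j$. Then $(X,X^j)$ is exchangeable.

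With $d(F,G)=\sup_t|F(t)-G(t)|$, put
$$\kappa_j=\mathbb E\,d(F_X,F_{X^j}),\qquad D_j=\mathbb E\,d(F_X,F_{X^j})^2\ge\kappa_j^2 .$$
Irrelevant features have $\kappa_j=0$. The converse holds if, given $X_{-j}$, the law of $(X_j,\tilde X_j)$ dominates the product of its marginals. Nondegenerate Gaussian knockoffs have this property.

### Error-based Feature Importance

A *predictor* is a measurable function $f(x,U)$. The seed $U$ is independent of the data. It is drawn afresh for each held-out observation and shared by the $p+1$ evaluations on that observation. A deterministic predictor ignores $U$. The *margin* of feature $j$ is
$$\mu_j(f)=\mathbb E\,\operatorname{sgn}\big(|f(X^j,U)-Y|-|f(X,U)-Y|\big).$$

**Condition A** (Zhao et al. 2022, Condition 3). $\mu_j(f)>0$ for every informative $j$.

Let $W_j+\frac12$ be the fraction of $n_2$ held-out observations on which the error increases. We break ties by fair coins. Given the training sample,
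$$n_2\big(W_j+\tfrac12\big)\sim\operatorname{Bin}\big(n_2,\tfrac{1+\mu_j}{2}\big).$$
Let $\mathcal P_j$ be the two-sided binomial $p$-value for $\mu_j=0$, and let $\widehat{\mathcal S}=\{j:\mathcal P_j\le\alpha/p\}$.

We use only these marginal laws, because single-replacement statistics need not have the joint sign-flip property (Reyero-Lobo, Thirion and Neuvial 2026).

## Predictors for Error-based Inference

Write $\bar F(t)=\frac12(F(t-)+F(t))$. For laws $F,G$ and predictions $a,a'$, define the *gain*
$$g(F,G;a,a')=\operatorname{sgn}(a'-a)\,\big(\bar F(\bar a)-\bar G(\bar a)\big),\qquad \bar a=\frac{a+a'}2 .$$
All proofs are in the Supplementary Material.

**Lemma 1.** For every predictor,
$$\mu_j(f)=\mathbb E\,g\big(F_X,F_{X^j};f(X,U),f(X^j,U)\big).$$
In particular, $|\mu_j(f)|\le\kappa_j$.

Thus an error comparison examines the two conditional laws at a single point, the midpoint of the two predictions.

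### Deterministic Predictors

**Proposition 1.** Let $T$ be a translation-equivariant functional on a translation-invariant class of continuous laws. Then $g(F,G;T(F),T(G))\ge0$ for all $F,G$ in the class if and only if $F(T(F))$ is the same for all $F$.

So among such functionals, only quantiles are never misleading. A fixed quantile can still miss a feature, and the next result shows that every deterministic predictor may do so.

**Theorem 1.**

(i) There is a model with two binary features and $\kappa_1,\kappa_2>0$ in which no deterministic predictor satisfies Condition A.

(ii) If the law of $X$ is atomless, some deterministic predictor has $\mu_j(f)>0$ for every $j$ with $\kappa_j>0$.

**Remark 1.** The predictor in (ii) is highly irregular and only settles existence. Randomization gives a natural predictor with an explicit margin.

### Random-Quantile Predictor

Let $q_F(u)=\inf\{t:F(t)\ge u\}$, and define
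$$f^\star(x,U)=q_{F_x}(U),\qquad U\sim\operatorname{Unif}(0,1).$$

**Theorem 2.** For every model and every $j$,
$$\mu_j(f^\star)\ge D_j/4\ge\kappa_j^2/4 .$$

**Remark 2.** No smoothness, moment or sparsity assumption is needed, and $f^\star$ does not depend on the knockoff construction. It predicts by sampling from the conditional law, with the same random number for the original input and all its replacements.

### Robustness and Power Analysis

Let $\hat F_x$ be distribution functions estimated from the training sample. Put $\hat f(x,U)=q_{\hat F_x}(U)$ and $\Delta=\mathbb E\,d(\hat F_X,F_X)$. The next statement is conditional on the training sample.

**Theorem 3.** The set $\widehat{\mathcal S}$ has familywise error rate at most $\alpha$, and
$$\mu_j(\hat f)\ge D_j/4-3\Delta\quad\text{for all } j .$$
If $\Delta\le\kappa^2/24$ and $n_2\ge512\,\kappa^{-4}\log(2p/\alpha)$, then with probability at least $1-\alpha/2$ the set $\widehat{\mathcal S}$ contains every $j$ with $\kappa_j\ge\kappa$.

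**Remark 3.** Local averaging estimators satisfy $\mathbb E|\hat F_X(t)-F_X(t)|\to0$ for each $t$ and every law of $(X,Y)$ (Stone 1977). If the $F_x$ are continuous, monotonicity on a fine grid upgrades this to $\mathbb E\Delta\to0$. For fixed $p$, every feature with $\kappa_j>0$ is then selected with probability tending to one as both samples grow.

### Optimality Analysis

One might hope to do better with a predictor tailored to the model, perhaps taking values far outside the range of $Y$. This does not help in the worst case.

**Theorem 4.** Let $K$ be a positive integer, $\kappa=1/K$ and $\varepsilon>0$. There is a model with one feature, a valid knockoff and bounded conditional densities such that $d(F_X,F_{\tilde X})=\kappa$ almost surely, and
$$|\mu_1(f)|\le\kappa^2+\varepsilon\quad\text{for every predictor } f .$$
After adding $p-1$ irrelevant features, any training method that selects feature 1 into $\widehat{\mathcal S}$ with probability at least $\frac12$ needs
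$$n_2\ge\tfrac18\,\kappa^{-4}\log\frac{p}{4\alpha}.$$

**Remark 4.** Suppose a predictor has the form $T(F_x,U)$ for a rule $T$ fixed in advance. Then the quadratic loss already occurs with a fair binary feature and an independent knockoff. Indeed, the proof yields two laws at distance $1/K$ on which the expected gain of $T$ is at most $K^{-2}+\varepsilon$.

The last result isolates the cost of sharing a predictor.

**Theorem 5.** Let $K\ge2$ and $p>6K\log(4K)$. There is a model with $p$ informative features and a valid knockoff such that:

(i) each feature $j$ has a deterministic predictor $f_j$ with $\mu_j(f_j)\ge 1/(2Kp)$;

(ii) every predictor $f$ has some $j$ with
$$|\mu_j(f)|\le\frac{3}{K^2p}=3D_j\le\frac6K\,\mu_j(f_j).$$

**Remark 5.** We may take $K$ of order $p/\log p$. In this model every feature could be served that much better by its own predictor, yet $f^\star$ is within a factor of 12 of the best shared predictor.

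## Example Analysis

The following values follow directly from Lemma 1.

**Additive Gaussian noise.** For two unit-variance normal laws with means $h$ apart, $d=2\Phi(h/2)-1$. The random quantile has expected gain $2\Phi(h/(2\sqrt2))-1\ge d/\sqrt2$. Hence $f^\star$ is within a factor $\sqrt2$ of optimal in every such regression model.

**Variance effects.** For centred normal laws with standard deviations $\sigma<\sigma'$, the mean and the median have gain zero. The random quantile has expected gain
$$\frac1\pi\Big(\arctan\frac{\sigma+\sigma'}{2\sigma}-\arctan\frac{\sigma+\sigma'}{2\sigma'}\Big)>0 .$$

**Skewed noise.** Let $X$ be a fair bit with an independent knockoff, and let $E$ be standard exponential. Put $Y=E-1$ if $X=0$, and $Y=1-E-h$ if $X=1$. For $0<h<2(1-\log2)$, the exact regression function has margin $e^{h/2-1}-\frac12<0$, so it violates Condition A.

## Conclusion

The power assumption of error-based knockoffs inference can fail for every deterministic predictor. A random conditional quantile meets it for every feature with $\kappa_j>0$, with a margin of optimal worst-case order.

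Two questions remain open. The optimal constant lies between $1/4$ and $1$. Also, the models in Theorems 4 and 5 use very large alphabets and specially constructed knockoffs. We do not know the optimal order, over all predictors, for independent features with independent knockoffs.

## Supplementary Material A

This part proves the existence and power results. Here and in Part B we use one simple fact: an exchangeable pair $(X,\tilde X)$ that differs in at most one coordinate has the knockoff swap property. Given the coordinate that differs, any swap either exchanges the two vectors or does nothing.

**Proof of Lemma 1.** Condition on $(X,X^j,U)$ and put $a=f(X,U)$, $a'=f(X^j,U)$. Then $Y\sim F_X$, so the conditional expected sign is
$$\operatorname{sgn}(a'-a)\,\big(2\bar F_X(\bar a)-1\big).$$
By exchangeability this has the same expectation as $\operatorname{sgn}(a-a')(2\bar F_{X^j}(\bar a)-1)$. Averaging the two expressions gives the claim. ∎

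**Proof of Proposition 1.** Put $u(F)=F(T(F))$. If $u$ is constant and $T(F)<T(G)$, then $F(\bar a)\ge u\ge G(\bar a)$, so the gain is nonnegative.

Conversely, suppose $u(F)<u(G)$. Translate $G$ so that $T(G)=T(F)+h$, which leaves $u(G)$ unchanged. As $h\downarrow0$, the gain tends to $u(F)-u(G)<0$. ∎

**Proof of Theorem 1.** (i) Choose one of the pairs $\{00,01\}$ and $\{01,11\}$ with equal probability, and let $(X,\tilde X)$ be that pair in random order. Let $F_{00},F_{01},F_{11}$ be uniform on
$$[0,1]\cup[2,3],\qquad[0,1]\cup[3,4],\qquad[1,2]\cup[3,4],$$
respectively. The difference $F_{00}-F_{01}$ is positive on $(2,4)$ and zero elsewhere. The difference $F_{01}-F_{11}$ is positive on $(0,2)$ and zero elsewhere.

By Lemma 1, $\mu_2>0$ requires $f(01)>f(00)$ with midpoint above 2, so $f(01)>2$. Likewise, $\mu_1>0$ requires $f(11)>f(01)$ with midpoint below 2, so $f(01)<2$. These are incompatible.

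(ii) Let $\nu$ be the standard normal law and $R>0$. A seed consists of a fair coin, a point $t\sim\nu$ and a uniform variable $V$, all independent. At $x$, predict

- $-R$ on heads;
- $R+2t$ on tails if $V>F_x(t)$;
- $3R$ otherwise.

First give $X$ and $X^j$ independent seeds, and write $F=F_X$, $G=F_{X^j}$. Two heads give gain zero. If one prediction is $-R$ and the other is $R+2t$, the midpoint is $t$. In every other case the midpoint tends to $+\infty$ with $R$, so the gain tends to zero. By dominated convergence, the expected gain tends to
$$\frac14\,\mathbb E\!\int\!\big[(1-F)(G-F)+(1-G)(F-G)\big]\,d\nu=\frac14\,\mathbb E\!\int\!(F-G)^2\,d\nu .$$
By right-continuity this is positive when $\kappa_j>0$. Fix $R$ so that the expected gain $\lambda_j$ is positive for all such $j$.

Now partition $\mathbb R^p$ into dyadic cubes and give each cube an independent seed. Each realization defines a deterministic predictor $f$. As the cubes shrink, distinct points $X,X^j$ eventually lie in different cubes, while equal points have gain zero. Hence $\mathbb E\mu_j(f)\to\lambda_j$.

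Changing the seed of a cube of probability $\pi_c$ changes $\mu_j(f)$ by at most $4\pi_c$. The Efron–Stein inequality gives $\operatorname{Var}\mu_j(f)\le8\max_c\pi_c$, which tends to zero because $X$ is atomless. Some realization therefore makes all the required margins positive. ∎

**Proof of Theorem 2.** Fix $F,G$ and $u\in(0,1)$, and put $a=q_F(u)$, $a'=q_G(u)$. If $a<a'$, then $a<\bar a<a'$, so
$$\bar F(\bar a)\ge u>\bar G(\bar a).$$
The case $a>a'$ is symmetric, and $a=a'$ gives gain zero. So the gain is nonnegative at every level.

Now suppose $G(t)<u<F(t)$ for some $t$. Then $a\le t<a'$. If $\bar a>t$, we have $\bar F(\bar a)\ge F(t)$ and $\bar G(\bar a)<u$. If $\bar a\le t$, we have $\bar G(\bar a)\le G(t)$ and $\bar F(\bar a)\ge u$. In both cases,
$$g\big(F,G;q_F(u),q_G(u)\big)\ge\min\{F(t)-u,\;u-G(t)\}.\tag{1}$$
The right side integrates to $(F(t)-G(t))^2/4$ over $u\in(G(t),F(t))$. Taking the supremum over $t$, and using symmetry in $F$ and $G$, gives
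$$\int_0^1 g\big(F,G;q_F(u),q_G(u)\big)\,du\ge d(F,G)^2/4.\tag{2}$$
Lemma 1 finishes the proof. ∎

**Proof of Theorem 3.** Irrelevant features have $\mu_j=0$ by Lemma 1, so a union bound controls the familywise error rate.

Put $\delta=d(\hat F_X,F_X)+d(\hat F_{X^j},F_{X^j})$, so that $\mathbb E\delta=2\Delta$. For fixed predictions, replacing the true laws by the estimates changes the gain by at most $\delta$. Since distances are at most one,
$$d(\hat F_X,\hat F_{X^j})^2\ge d(F_X,F_{X^j})^2-2\delta .$$
Applying (2) to the estimates gives $\mu_j(\hat f)\ge D_j/4-\Delta-2\Delta$.

If $\kappa_j\ge\kappa$ and $\Delta\le\kappa^2/24$, then $\mu_j\ge\mu:=\kappa^2/8$. Hoeffding's inequality gives
$$\mathbb P(W_j<\mu/4)\le e^{-n_2\mu^2/8}\le\frac{\alpha}{2p}.$$
On the complementary event, $\mathcal P_j\le2e^{-2n_2W_j^2}\le\alpha/p$. A union bound over $j$ completes the proof. ∎

## Supplementary Material B

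This part proves the impossibility results. We first construct random sets whose relative order cannot be detected by finite colourings.

Step 1 of the next proof is a finite version of a known property of spreadable arrays (Kallenberg 1992), and is close to Kalton's (2007) argument for interlaced graphs. Ramsey reductions to order patterns appear in Alon et al. (2019). Related random sequences appear in Gravin, Sun and Tang (2023).

For $B=\{b_1<\dots<b_M\}$ and $I\subset[M]$, write $B_I=\{b_i:i\in I\}$.

**Lemma 2.** Given $m$, $M\ge2m$, $L$ and $\eta>0$, there are $N$ and a random $M$-subset $B$ of $[N]$ with the following property. For all $\chi,\chi':\binom{[N]}m\to[L]$ and all $E\subset[L]^2$, the probability
$$\mathbb P\big\{(\chi(B_I),\chi'(B_{I'}))\in E\big\}$$
varies by at most $\eta$ as $(I,I')$ ranges over ordered pairs of disjoint $m$-subsets of $[M]$.

**Proof.** *Step 1.* Fix a number of colours and a tolerance $\eta'>0$. We claim that for large $N$, every *random* colouring $\psi$ of $\binom{[N]}m$ admits an $M$-set on which each probability
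$$\pi_{cc'}(A,A')=\mathbb P\{\psi(A)=c,\ \psi(A')=c'\}$$
varies by at most $\eta'$ over disjoint pairs $(A,A')$.

Fix a large integer $r$. Colour each $2m$-set by the table of all values $\lfloor r\,\pi_{cc'}(A,A')\rfloor$, where $A,A'$ range over its $m$-subsets, indexed by position. The number of tables does not depend on $N$. Ramsey's theorem gives a homogeneous set of size $M+2r+3m$. Let $H$ be this set without its top $m$ elements.

Any two pairs in $H$ with the same order pattern have values $\pi_{cc'}$ within $1/r$ of each other. For overlapping pairs, pad the union with the removed elements to see this.

The pattern of a disjoint pair is a word with $m$ letters of each of two kinds. Consider two words that differ by exchanging adjacent letters. We can choose in $H$ a set $A'$, an $(m-1)$-set $A^0$, and $r$-sets $S_-,S_+$ lying immediately below and above one element of $A'$, so that $(A^0\cup\{s\},A')$ has the first word for $s\in S_-$ and the second for $s\in S_+$. No element of $A^0$ lies between elements of $S_-\cup S_+$.

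Put $\xi_s=\mathbf 1\{\psi(A^0\cup\{s\})=c\}$. All pairs $(A^0\cup\{s\},A^0\cup\{s'\})$ with $s<s'$ in $S_-\cup S_+$ have the same pattern. So the numbers $\mathbb E\xi_s\xi_{s'}$ with $s\ne s'$ lie in one interval $[\beta,\beta+1/r]$, with $\beta\ge0$. The averages $\bar\xi_\pm$ over $S_\pm$ therefore satisfy
$$\mathbb E(\bar\xi_--\bar\xi_+)^2\le\frac{2r+2r(r-1)(\beta+1/r)-2r^2\beta}{r^2}\le\frac4r .$$
Multiply $\bar\xi_--\bar\xi_+$ by $\mathbf 1\{\psi(A')=c'\}$ and apply Cauchy–Schwarz. It follows that the values of $\pi_{cc'}$ on the two words differ by at most $2/\sqrt r+2/r\le4/\sqrt r$.

Any two words are connected by at most $m^2$ adjacent exchanges. Taking $4m^2/\sqrt r\le\eta'$ proves the claim.

*Step 2.* Consider the following finite zero-sum game. The first player chooses $B$. The second chooses $\chi,\chi'$ and $\theta=(E,I,I',J,J')$, where $(I,I')$ and $(J,J')$ are disjoint pairs. The second player receives
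$$\mathbf 1_E\big(\chi(B_I),\chi'(B_{I'})\big)-\mathbf 1_E\big(\chi(B_J),\chi'(B_{J'})\big).$$
A mixed strategy of the second player defines a random colouring $\psi(A)=(\theta,\chi(A),\chi'(A))$. Its number of colours $L_*$ does not depend on $N$.

Choose $B$ by Step 1 with $\eta'=\eta/L_*^2$. The expected payoff is a sum of at most $L_*^2$ terms $\pi_{cc'}(B_I,B_{I'})-\pi_{cc'}(B_J,B_{J'})$, where the index sets are read from the colour $c$. So it is at most $\eta$. The minimax theorem gives one law of $B$ with expected payoff at most $\eta$ against every pure strategy. ∎

**The conditional laws.** Let $m=Kk$ and $J_i=[2i,2i+1]$ for $i\in[K]$. Divide each $m$-set $A\subset[N]$ into $K$ consecutive blocks of size $k$. Let $F_A$ be the equal mixture of the uniform laws on the intervals
$$2i+\Big[\frac{a-1}N,\frac aN\Big],\qquad a\text{ in block } i,\quad i\in[K].$$

Divide $[2m]$ into $K$ consecutive runs of length $2k$. Let $I_i$ consist of the first $k$ indices of run $i$ and the odd indices of all other runs. Put $I_i'=[2m]\setminus I_i$. We call $(B_{I_i},B_{I_i'})$ a pair of *type* $i$.

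The laws $F,G$ of such a pair are separated inside $J_i$ and interlaced elsewhere. Precisely:

- $d(F,G)=1/K$, and some $t$ has $F(t)=i/K$ and $G(t)=(i-1)/K$;
- $|F-G|\le1/m$ outside $J_i$.

Colour a prediction $a$ by $c(a)=\lfloor a\rfloor \bmod 4K$. Let $E_i$ be the set of colour pairs whose sum is congruent to one of $4i-1,\dots,4i+2$. The sets $E_1,\dots,E_K$ partition the colour pairs.

If $\bar a\in J_i$, then $a+a'\in[4i,4i+2]$, so $(c(a),c(a'))\in E_i$. Hence, for a pair of type $i$,
$$|g(F,G;a,a')|\le\frac1m+\frac1K\,\mathbf 1\{(c(a),c(a'))\in E_i\}.\tag{3}$$

In both proofs below it suffices to treat deterministic predictors. The bounds are on the expected absolute gain, so we may condition on the seed.

**Proof of Theorem 4.** Take $B$ from Lemma 2 with $M=2m$ and $L=4K$. Choose $i$ uniformly from $[K]$, and let $(X,\tilde X)$ be $(B_{I_i},B_{I_i'})$ in random order, with sets coded as real numbers. Given $(X,\tilde X)$, draw $Y$ from $F_X$. This is a valid knockoff, and $d(F_X,F_{\tilde X})=1/K$.

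For a predictor $f$, put $\chi=c\circ f$. By Lemma 2, and because the $E_i$ form a partition,
$$\frac1K\sum_i\mathbb P\{(\chi(B_{I_i}),\chi(B_{I_i'}))\in E_i\}\le\frac1K\sum_i\mathbb P\{(\chi(B_{I_1}),\chi(B_{I_1'}))\in E_i\}+\eta=\frac1K+\eta .$$
By (3), $|\mu_1(f)|\le 1/m+K^{-2}+\eta/K$. Taking $k$ large and $\eta$ small gives the first claim, and we may assume $\varepsilon\le\kappa^2$.

Add independent irrelevant features with independent knockoffs. For feature 1 they act as part of the seed, so $|\mu_1|\le2\kappa^2$ still holds. Some realization of the trained predictor has $\mathbb P(\mathcal P_1\le\alpha/p)\ge\frac12$, whereas this event has probability at most $\alpha/p$ under fair signs.

The Kullback–Leibler divergence of one sign from a fair sign is at most $\mu_1^2$. Data processing therefore gives
$$4n_2\kappa^4\ge\tfrac12\log(p/\alpha)-\log2,$$
which is the second claim. ∎

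**Proof of Theorem 5.** Take $k=2K$, and take $B$ from Lemma 2 with $M=2^pm$, $L=4K$ and $\eta=1/(2K)$.

*Step 1: types on a cube.* Give each edge $e$ of $\{0,1\}^p$ an independent uniform type $\tau(e)\in[K]$. Given a colouring of the vertices with $4K$ colours, call $e$ *matched* if its colour pair lies in $E_{\tau(e)}$.

For a fixed colouring, the $p2^{p-1}$ edges are matched independently with probability $1/K$. By Chernoff's bound, a fraction $2/K$ or more is matched with probability at most $\exp(-p2^{p-1}/(3K))$. There are $(4K)^{2^p}$ colourings, and $p>6K\log(4K)$. We can therefore fix types such that every colouring matches a fraction less than $2/K$ of the edges.

*Step 2: encoding.* We use additive secret sharing, as in private simultaneous messages (Feige, Kilian and Naor 1994). Identify $\binom{[N]}m$ with a cyclic group. Given labels $\ell_w$ in this group for all $w\in\{0,1\}^p$, choose shares $z_1(w),\dots,z_p(w)$ uniformly subject to $\sum_jz_j(w)=\ell_w$, independently over $w$.

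For a vertex $v$, define a feature vector $x^v$ by
$$x^v_j=\big(v_j,\ (z_j(w))_{w:\,w_j=v_j}\big),$$
coded as a real number. The vector $x^v$ determines $v$ and $\ell_v$. We assign it the conditional law $F_{\ell_v}$.

Let $e=\{v,v'\}$ be an edge in direction $j$. Then $x^v$ and $x^{v'}$ differ only in coordinate $j$. Let $\omega$ list all shares occurring in either vector, except $z_j(v)$ and $z_j(v')$.

For each $w$, the list omits at least one share of $\ell_w$. For $w\in e$ this holds by definition. For $w\notin e$, some $l\ne j$ has $w_l\ne v_l$, and $z_l(w)$ occurs in neither vector. So $\omega$ is uniform and independent of the labels. Moreover,
$$x^v=\phi_e(\ell_v,\omega),\qquad x^{v'}=\phi_e'(\ell_{v'},\omega)\tag{4}$$
for fixed maps $\phi_e,\phi_e'$.

*Step 3: the model.* Choose an edge $e=\{v,v'\}$ uniformly, independently of $B$, with $v$ its lower endpoint. Put
$$(\ell_v,\ell_{v'})=\big(B_{I_{\tau(e)}},B_{I'_{\tau(e)}}\big),$$
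and choose the other labels arbitrarily. Let $(X,\tilde X)$ be $(x^v,x^{v'})$ in random order, and draw $Y$ from $F_X$.

This is a valid knockoff. Each direction is used with probability $1/p$, so $D_j=1/(K^2p)$ and every feature is informative.

For (i), let $f_j(x)$ be the quantile of $F_x$ at level $(\tau-\frac12)/K$, where $\tau$ is the type of the direction-$j$ edge at the vertex encoded by $x$. Both endpoints of that edge use the same level. By (1) their gain is at least $1/(2K)$, so $\mu_j(f_j)\ge1/(2Kp)$.

*Step 4: comparison with one cube.* Fix a predictor $f$. In a second experiment, label all vertices at once by $\ell_w=B_{H_w}$, where the $H_w$ are $2^p$ fixed disjoint $m$-subsets of $[M]$. Then $w\mapsto c(f(x^w))$ colours the whole cube. By Step 1, a uniform edge is matched with probability at most $2/K$.

Fix $e$ and $\omega$. By (4), the colours of the endpoints are two fixed colourings evaluated at $\ell_v$ and $\ell_{v'}$. In both experiments these labels come from disjoint index sets of $B$. Lemma 2 shows that the probability that $e$ is matched differs by at most $\eta$ between the experiments.

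So in the model of Step 3, the chosen edge is matched with probability at most $2/K+\eta$. Lemma 1 and (3) give
$$\sum_{j=1}^p|\mu_j(f)|\le\frac1{2K^2}+\frac1K\Big(\frac2K+\frac1{2K}\Big)=\frac3{K^2}.$$
Some $j$ therefore has $|\mu_j(f)|\le3/(K^2p)$, which proves (ii). ∎
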